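\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Grid}{\mathbb{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eval}{\textnormal{\textsc{Eval}}}
\newcommand{\Rec}{\textnormal{\textsc{Rec}}}
\newcommand{\Inc}{\textnormal{\textsc{Inc}}}
\newcommand{\RR}{\textnormal{\textsc{Rob-Rec}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Tight approximation ratios for robust recoverable 0-1 optimization problems under polyhedral uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximability of robust recoverable 0-1 problems with polyhedral uncertainty in the second stage costs. For continuous budgeted uncertainty with $q$ uncertain costs, Hradovich, Kasperski and Zieli\'nski obtained the ratio $q+1$, assuming that some auxiliary mixed integer programs are solved exactly. For all covering problems and all polyhedral uncertainty sets we reduce the ratio to~2, by solving one such program. For the minimum knapsack problem we construct a polynomial time approximation scheme. It needs no solver and allows any fixed number of linear constraints on the interval deviations. For arbitrary 0-1 problems we obtain the ratio $q\sigma/(q+\sigma-1)\leq\min\{q,\sigma\}$, where $\sigma$ bounds the factor by which a cost can increase. All three results are tight. Improving either ratio takes exponentially many calls to a black-box solver, and the knapsack case has no fully polynomial scheme unless P$=$NP.
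\end{abstract}

\section{Introduction}

A decision taken at today's prices can often be partly revised when tomorrow's prices become known. A company that contracts suppliers to cover a demand, for instance, may sign new contracts later, but may cancel only a fixed fraction of the old ones. \emph{Recoverable robustness}~\cite{LLMS09} models such situations. A first stage solution is chosen, an adversary picks the second stage costs from an uncertainty set, and the solution is then replaced with a cheapest one in its neighborhood. The objective is the worst case total cost.

Hradovich, Kasperski and Zieli\'nski~\cite{HKZ} examined this model for an arbitrary 0-1 problem and a polyhedral uncertainty set. As the underlying problem need not be approximable, they assumed that certain mixed integer programs (MIPs) can be solved exactly, and they built a first stage solution from two problems without uncertainty. Its approximation ratio is at most $\sigma$ if no cost can grow by more than the factor $\sigma$. Under continuous budgeted uncertainty the ratio is at most $q+1$, where $q$ is the number of uncertain costs. This is the only one of their ratios that is independent of the values of the costs and of the budget.

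Ratios that depend on the data were later derived for the traveling salesperson problem~\cite{GLW} and for shortest paths in acyclic digraphs~\cite{JKZ24}. Exact polynomial algorithms under a continuous budget are known for selection~\cite{CGKZ18} and representatives selection~\cite{JKZ26}. General exact methods include a formulation with $n+1$ copies of the $n$ second stage variables~\cite{BG} and a branch and bound algorithm~\cite{KK}. The related model in which a partial solution is completed in the second stage is treated in~\cite{GKZ}. Recoverable knapsacks were studied in~\cite{BKK11}, for a maximization problem with uncertain weights. Kawase and Sumita~\cite{KS} gave an approximation scheme for randomized robust knapsack solutions, a problem with no first stage. We know of no earlier constant ratio in the model of~\cite{HKZ} for covering problems, or even for the minimum knapsack, which is one of the two test problems of that paper.

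Our goal is to find the best possible ratios. Section~\ref{seccompl} summarizes the results and proves the negative ones. In Section~\ref{secub} we give the matching algorithms for arbitrary 0-1 problems and for covering problems. In the first case the bounds of~\cite{HKZ} can be improved only moderately, and in the second the ratio drops from $q+1$ to~2. In Section~\ref{secknap} we construct a polynomial time approximation scheme (PTAS) for the minimum knapsack. Its main ingredient is a lemma that replaces an arbitrary mixture of second stage solutions with a constant number of fractional vectors, which can be found by dynamic programming.

\section{Problem formulation}
\label{secprob}

We use the model of~\cite{HKZ}. A 0-1 problem $\mathcal{P}$ has a nonempty feasible set $\X\subseteq\{0,1\}^n$ and first stage costs $\pmb{C}\geq\pmb{0}$. We write $[n]=\{1,\dots,n\}$, identify a binary vector $\pmb{x}$ with the set $I(\pmb{x})=\{i:x_i=1\}$, and denote by $\pmb{1}_S$ the characteristic vector of $S$. For a vector $\pmb{y}$ we put $y(S)=\sum_{i\in S}y_i$, and $\pmb{y}|_S$ is $\pmb{y}$ with the coordinates outside $S$ set to zero. Given $\alpha\in[0,1]$, the \emph{element exclusion neighborhood} of $\pmb{x}\in\X$ is
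$$\X^\alpha_{\pmb{x}}=\{\pmb{y}\in\X:\pmb{x}\pmb{y}\geq\ell(\pmb{x})\},\qquad \ell(\pmb{x})=\lceil(1-\alpha)|I(\pmb{x})|\rceil .$$
Thus at most $\alpha|I(\pmb{x})|$ elements of $\pmb{x}$ may be dropped. The second stage costs belong to
\begin{equation}
\label{defunc}
\U=\{\underline{\pmb{c}}+\pmb{\delta}:\pmb{0}\leq\pmb{\delta}\leq\pmb{d},\ \pmb{A}\pmb{\delta}\leq\pmb{b}\},
\end{equation}
where $\underline{\pmb{c}},\pmb{d},\pmb{b}\geq\pmb{0}$ and $\pmb{A}$ is an $r\times n$ matrix with entries of any sign. All data are rational. This form includes the polyhedral sets of~\cite{HKZ}. If the only row is $\sum_i\delta_i\leq\Gamma$, we get the \emph{continuous budgeted} set $\U_0$. The \emph{incremental}, \emph{recoverable} and \emph{evaluation} problems are
$$\Inc(\pmb{x},\pmb{c})=\min_{\pmb{y}\in\X^\alpha_{\pmb{x}}}\pmb{c}\pmb{y},\qquad
\Rec(\pmb{c})=\min_{\pmb{x}\in\X}\big(\pmb{C}\pmb{x}+\Inc(\pmb{x},\pmb{c})\big),$$
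$$\Eval(\pmb{x})=\pmb{C}\pmb{x}+\max_{\pmb{c}\in\U}\Inc(\pmb{x},\pmb{c}),$$
and the \emph{robust recoverable problem} is
$$\RR:\quad opt=\min_{\pmb{x}\in\X}\Eval(\pmb{x}).$$

We call $\mathcal{P}$ a \emph{covering problem} if every superset of a feasible set is feasible. Examples are set cover, vertex cover, network design with connectivity requirements, and the \emph{minimum knapsack} problem. In the last one $\X=\{\pmb{x}\in\{0,1\}^n:\pmb{w}\pmb{x}\geq W\}$ for nonnegative integers $w_1,\dots,w_n,W$.

Let $q=|\{i:d_i>0\}|$. We assume $q\geq1$, and we let $\lambda\in[0,1]$ satisfy $\underline{\pmb{c}}\geq\lambda(\underline{\pmb{c}}+\pmb{d})$. So $\lambda=1/\sigma$ in the notation of~\cite{HKZ}, and $\lambda=0$ is always allowed. Define
$$\rho(q,\lambda)=\frac{q}{1+(q-1)\lambda}.$$

For $\pmb{y}\geq\pmb{0}$ put $f(\pmb{y})=\max_{\pmb{c}\in\U}\pmb{c}\pmb{y}$. This function is nondecreasing, positively homogeneous and subadditive. With $\overline{c}_i=\max_{\pmb{c}\in\U}c_i$ we have
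\begin{equation}
\label{fbounds}
\max_{i\in[n]}\overline{c}_iy_i\leq f(\pmb{y})\leq\overline{\pmb{c}}\pmb{y}.
\end{equation}
Let $\Y_{\pmb{x}}$ be the convex hull of $\X^\alpha_{\pmb{x}}$. As in~\cite{BG,KK}, the minimax theorem gives
\begin{equation}
\label{minimax}
\Eval(\pmb{x})=\pmb{C}\pmb{x}+\min_{\pmb{y}\in\Y_{\pmb{x}}}f(\pmb{y}).
\end{equation}
By linear programming duality, $f(\pmb{y})=\min_{\pmb{\pi}\in\Rset^r_+}f_{\pmb{\pi}}(\pmb{y})$, where
\begin{equation}
\label{dual}
f_{\pmb{\pi}}(\pmb{y})=\pmb{\pi}\pmb{b}+\sum_{i\in[n]}g^{\pmb{\pi}}_i(y_i),\qquad
g^{\pmb{\pi}}_i(v)=\underline{c}_iv+d_i\max\{0,v-\pmb{\pi}\pmb{A}_i\}
\end{equation}
and $\pmb{A}_i$ is the $i$th column of $\pmb{A}$. Each $g^{\pmb{\pi}}_i$ is nonnegative, nondecreasing and convex on $\Rset_+$.

\section{The complexity of approximation}
\label{seccompl}

Table~\ref{tab0} compares our results with Lemmas~2 and~5 of~\cite{HKZ}. That paper also contains bounds under conditions on the size of $\Gamma$, which we do not revisit. In this section we prove the entries of the last column.

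\begin{table}[ht]
\centering
\footnotesize
\caption{Approximation ratios for \RR. The new upper bounds hold under $\U$, and the negative results hold already under $\U_0$.}\label{tab0}
\begin{tabular}{l|l|l|l}
$\mathcal{P}$ & Ratio in~\cite{HKZ} & New ratio & Negative result\\ \hline
arbitrary & $\sigma$; $q+1$ under $\U_0$ & $\rho(q,1/\sigma)$, one $\Rec$ (Thm.~\ref{thmgen}) & tight for a black box (Thm.~\ref{thmlb})\\
covering & the same & $2$, one MIP (Thm.~\ref{thmcov}) & tight for a black box (Thm.~\ref{thmlb})\\
knapsack, fixed $r$ & the same & PTAS (Thm.~\ref{thmptas}) & no FPTAS if P$\neq$NP (Thm.~\ref{thmhard})
\end{tabular}
\end{table}

\subsection{Algorithms that call a solver}

A \emph{$k$-copy solver} for $\X$ receives any function $\varphi:(\{0,1\}^n)^k\to\Rset\cup\{+\infty\}$ and returns the lexicographically first minimizer of $\varphi$ over $\X^k$. One call to a 2-copy solver solves $\Inc$ or $\Rec$, for any costs and any $\alpha$. We consider randomized algorithms of unlimited computing power, which know all the data except $\X$ and access $\X$ only through the solver.

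Fix $\epsilon\leq1/2$ with $1/\epsilon$ a positive integer, put $B=4^{1/\epsilon}$, and let $m$ be large. A word in $[B]^m$ agrees in more than $\epsilon m$ positions with at most $2^mB^{(1-\epsilon)m}=2^{-m}B^m$ words. Choosing words greedily, and viewing them as subsets of $[m]\times[B]$, we get sets $F_j$, $j\in[2^m]$, such that
$$|F_j|=m,\qquad |F_j\cap F_{j'}|\leq\epsilon m\quad\text{for } j\neq j'.$$
Add to the ground set $[m]\times[B]$ a set $Q$ of \emph{markers}, of constant size $|Q|\geq k$. Hence $n=Bm+|Q|=O(m)$. Given subsets $Q_j\subseteq Q$, we call the sets $F_j\cup\{i\}$ with $i\in Q_j$ \emph{generators}. The feasible set will be either the family of generators or the family of all their supersets. The next lemma holds in both cases.

Draw the sets $Q_j$ independently and uniformly from the $k$-element subsets of $Q$, and let $\X^0$ be the resulting feasible set. Then draw $j^*\in[2^m]$ uniformly and independently, replace $Q_{j^*}$ with $Q$, and call the new feasible set $\X^*$.

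\begin{lem}
\label{lemhide}
An algorithm that makes at most $t$ calls to a $k$-copy solver for $\X^*$ outputs $j^*$ with probability at most $\big(tk\binom{|Q|}{k}^k+1\big)2^{-m}$.
\end{lem}
\begin{proof}
Fix the random choices of the algorithm and run it on $\X^0$ for at most $t$ calls, revealing the sets $Q_j$ only when needed. At any moment let $\X^+\supseteq\X^0$ be the feasible set obtained by replacing every unrevealed $Q_j$ with $Q$. A call $\varphi$ is answered in rounds. In a round we take the first minimizer of $\varphi$ over $(\X^+)^k$, choose a generator $F_j\cup\{i\}$ of $\X^+$ inside each of its $k$ components, and reveal the corresponding sets $Q_j$. If all the chosen generators are generators of $\X^0$, we return this minimizer. Otherwise we start another round.

An unrevealed $Q_j$ is asked to contain at most $k$ given markers. So, conditioned on the past, a round ends the call with probability at least $\binom{|Q|}{k}^{-k}$. The expected number of sets revealed in the whole run is therefore at most $tk\binom{|Q|}{k}^k$.

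Each answer is correct for every feasible set between $\X^0$ and the family $\X^+$ of its last round. If $Q_{j^*}$ is never revealed, then $\X^*$ is always such a set, and the runs on $\X^0$ and $\X^*$ coincide. Success on $\X^*$ thus requires that $j^*$ is revealed or output in the run on $\X^0$. This run is independent of $j^*$, and the bound follows.
\end{proof}

\begin{thm}
\label{thmlb}
Under $\U_0$, each of the following tasks requires $2^{\Omega(n)}$ calls, for infinitely many~$n$, if it is to be accomplished with probability at least $1/2$ on every instance.
\begin{enumerate}
\item[(i)] For fixed $q\geq2$ and rational $\lambda\in[0,1)$, achieving a ratio less than $\rho(q,\lambda)$ for arbitrary 0-1 problems with a 2-copy solver.
\item[(ii)] For fixed $k\geq1$ and $\gamma<2$, achieving the ratio $\gamma$ for covering problems with a $k$-copy solver.
\end{enumerate}
\end{thm}
\begin{proof}
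We use $\X^*$ and $\alpha=1/(m+1)$. By Lemma~\ref{lemhide}, it suffices to show that a solution with the required ratio determines $j^*$.

(i) Let $\epsilon=1/2$, $k=2$, $Q=\{0,1,\dots,q\}$, and let only the generators be feasible. For $m\geq4$, the neighbors of a generator are exactly the generators with the same $F_j$. Marker $0$ has $\underline{c}_0=1$. Each marker $i\in[q]$ has $C_i=1$, $\underline{c}_i=\lambda$ and $d_i=1-\lambda$. All other costs and deviations are zero, and $\Gamma=1-\lambda$.

In every scenario some marker in $[q]$ costs at most $\lambda+(1-\lambda)/q$. The solution $F_{j^*}\cup\{0\}$ therefore shows that $opt\leq1/\rho(q,\lambda)$. Let $j\neq j^*$. A solution $F_j\cup\{i\}$ with $i\in[q]$ costs~1 already in the first stage. If $F_j\cup\{0\}$ is feasible, then $Q_j=\{0,i\}$ for some $i$, and both of its neighbors cost~1 when $\delta_i=1-\lambda$. So every solution of value less than~1 contains $F_{j^*}$.

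(ii) Choose $\epsilon$ with $\gamma(1+\epsilon)<2-2\epsilon$, let $|Q|=k/\epsilon$, and let all supersets of generators be feasible. Put $\pmb{C}=\pmb{0}$ and $\Gamma=k$. The markers have $\underline{c}_i=0$, $d_i=1$, and the other elements have $\underline{c}_i=1/m$, $d_i=0$.

In every scenario some marker costs at most $\epsilon$, so a generator containing $F_{j^*}$ has value at most $1+\epsilon$. Suppose that a feasible $\pmb{x}$ contains $F_j$ for some $j\neq j^*$, and give cost~1 to the markers in $Q_j$. A neighbor $\pmb{y}$ omits at most $n/(m+1)$ elements of $\pmb{x}$, which is at most $\epsilon m$ for large $m$. It also contains a generator $F_{j'}\cup\{i\}$. If $j'=j$, then $\pmb{y}$ costs at least~2. Otherwise it has at least $2m-2\epsilon m$ elements of $F_j\cup F_{j'}$. In both cases its cost is at least $2-2\epsilon$. Hence a $\gamma$-approximate solution contains $F_{j^*}$ and no other $F_j$.
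\end{proof}

\subsection{Hardness of the minimum knapsack}

The weights in the next proof are adapted from the reduction of 3-dimensional matching to 4-partition in~\cite{GJ79}.

\begin{thm}
\label{thmhard}
\RR{} for the minimum knapsack problem under $\U_0$ is strongly NP-hard. It has no fully polynomial time approximation scheme (FPTAS) unless P$=$NP.
\end{thm}
\begin{proof}
In 3-dimensional matching we are given $M$ triples in $U_1\times U_2\times U_3$, where the $U_h$ are disjoint copies of $[m]$. It is NP-complete to decide whether $m$ of them cover all elements~\cite{GJ79}. We may assume that $M\geq m+2$ and that each element occurs in some triple.

Let $B=4M(m+2)$. For a triple $(v_1,v_2,v_3)$ create an item of weight $B^4+\sum_{h=1}^3(m-v_h)B^h$. For an element $v\in U_h$ create as many items as there are triples containing it. One of them is \emph{real} and the others are \emph{dummy}. Their weights are $B^{4+h}+vB^h+\kappa$, where $\kappa=2$ for the real items of $U_1$, $\kappa=1$ for the dummy items of $U_2$ and $U_3$, and $\kappa=0$ otherwise. Put
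$$W=B^7+B^6+B^5+B^4+m(B^3+B^2+B)+2.$$
There are $n=4M$ items, of total weight $MW$. No carries occur when weights are added in base~$B$. So a set has weight exactly $W$ if and only if it consists of one triple item and one item for each element of this triple, the latter three being all real or all dummy.

The first stage cost is $0$ for dummy items, $1$ for triple items and $m+1$ for real items. Let $\underline{\pmb{c}}=\pmb{0}$ and $d_i=\Gamma=(m+1)M^2W$, so that $f(\pmb{y})=\Gamma\max_iy_i$. Let $\alpha=1-1/n$, so that $\ell(\pmb{x})=1$ for every $\pmb{x}\in\X$.

Suppose that a matching exists. Let $\pmb{x}$ consist of its triple items and all the dummy items. It is feasible, because two dummy items of $U_3$ already weigh more than $W$. Join the triples of the matching with real items and the other triples with dummy items. This partitions the items into $M$ sets of weight $W$, each of which meets $\pmb{x}$. Their average in~(\ref{minimax}) gives $opt\leq m+\Gamma/M$.

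Suppose that no matching exists. Let $\pmb{x}\in\X$, $\pmb{y}\in\Y_{\pmb{x}}$ and $\beta=\max_iy_i$. We show that $\pmb{C}\pmb{x}+\Gamma\beta\geq m+1+\Gamma/M$. From $W\leq\pmb{w}\pmb{y}\leq\beta MW$ we get $\beta\geq1/M$, which settles the case $\pmb{C}\pmb{x}\geq m+1$. Otherwise $\pmb{x}$ has no real item and at most $m$ triple items. These triples miss some element, whose real item we call $e$. Every set of weight exactly $W$ that contains $e$ is disjoint from $\pmb{x}$. So the neighbors of $\pmb{x}$ containing $e$ weigh at least $W+1$, and
$$W+y_e\leq\pmb{w}\pmb{y}\leq\beta MW-(\beta-y_e)w_e\leq\beta MW-\beta+y_e.$$
Hence $\beta\geq W/(MW-1)\geq1/M+1/(M^2W)$, and $\Gamma\beta\geq\Gamma/M+m+1$.

All numbers are polynomially bounded and the two cases differ by at least~1, which proves both claims.
\end{proof}

If $r$ is part of the input, known results exclude any constant ratio in polynomial time. Indeed, choosing $p$ items so as to minimize the maximum cost over a list of nonnegative scenarios $\pmb{c}^j$ is NP-hard to approximate within any constant~\cite{KKZ13}. Take unit weights, $W=p$, $\alpha=0$ and $\pmb{C}=\underline{\pmb{c}}=\pmb{0}$, so that $\Eval=f$. As in~\cite[Theorem~2]{GKZ}, add for each scenario an item of weight zero with deviation $\delta'_j$, and require $\sum_j\delta'_j\leq1$ and $\pmb{\delta}=\sum_j\delta'_j\pmb{c}^j$ on the original items. With $\pmb{d}$ large, $f$ is the maximum scenario cost on sets of original items, and deleting surplus items never increases it.

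\section{Approximate solutions from MIP formulations}
\label{secub}

\subsection{Arbitrary 0-1 problems}

The bound in Theorem~\ref{thmlb}(i) is attained by comparing $\overline{\pmb{c}}$ with one representative scenario. This is a standard argument (see, e.g.,~\cite{GH19,GK}).

\begin{thm}
\label{thmgen}
For every $\mathcal{P}$ and every set $\U$ of the form~(\ref{defunc}), an optimal first stage solution $\overline{\pmb{x}}$ to $\Rec(\overline{\pmb{c}})$ satisfies $\Eval(\overline{\pmb{x}})\leq\rho(q,\lambda)\cdot opt$.
\end{thm}
\begin{proof}
For each $i$ with $d_i>0$ choose a scenario whose $i$th coordinate is $\overline{c}_i$, and let $\hat{\pmb{c}}\in\U$ be the average of these $q$ scenarios. For every $i\in[n]$,
$$\hat{c}_i\geq\frac{\overline{c}_i+(q-1)\underline{c}_i}{q}\geq\frac{\overline{c}_i}{\rho(q,\lambda)}.$$
Since $\rho(q,\lambda)\geq1$ and $\pmb{C}\geq\pmb{0}$, we get $\Eval(\overline{\pmb{x}})\leq\Rec(\overline{\pmb{c}})\leq\rho(q,\lambda)\Rec(\hat{\pmb{c}})\leq\rho(q,\lambda)\cdot opt$.
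\end{proof}

For $q\geq2$ and $1<\sigma<\infty$, the ratio $\rho(q,1/\sigma)=q\sigma/(q+\sigma-1)$ is smaller than both $q$ and~$\sigma$.

\subsection{Covering problems}

Solving $\Rec(\pmb{c})$ cannot give a constant ratio even for the minimum knapsack, however $\pmb{c}\geq\pmb{0}$ is chosen. To see this, let $w_i=W=1$, $C_i=1/n^2$, $\underline{c}_i=0$, $d_i=\Gamma=1$ and $\alpha=1-1/n$. Every optimal first stage solution to $\Rec(\pmb{c})$ has a single item, so its value exceeds~1. The solution containing all items has value $2/n$.

We therefore use another auxiliary problem, which charges the second stage only for the elements retained from $\pmb{x}$. Let
\begin{equation}
\label{phi}
\Phi(\pmb{x})=\pmb{C}\pmb{x}+\min\{f(\pmb{z}):\pmb{0}\leq\pmb{z}\leq\pmb{x},\ z([n])\geq\ell(\pmb{x})\}.
\end{equation}
The function $\Phi$ does not depend on $\X$, so minimizing it takes one call to a 1-copy solver. By~(\ref{dual}), this call is the following MIP:
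\begin{equation}
\label{mip}
\begin{array}{lll}
\min & \pmb{C}\pmb{x}+\underline{\pmb{c}}\pmb{z}+\pmb{\pi}\pmb{b}+\pmb{d}\pmb{u}\\
& \sum_{i\in[n]}z_i\geq l\geq(1-\alpha)\sum_{i\in[n]}x_i\\
& 0\leq z_i\leq x_i & i\in[n]\\
& u_i\geq z_i-\pmb{\pi}\pmb{A}_i & i\in[n]\\
& \pmb{x}\in\X,\ l\in\mathbb{Z},\ \pmb{\pi}\geq\pmb{0},\ \pmb{u}\geq\pmb{0}
\end{array}
\end{equation}
Without the integrality of $l$, this is equivalent to the cardinality selection constraint lower bound of~\cite[Section~5.2]{HKZ}, for which no approximation ratio was given there.

\begin{thm}
\label{thmcov}
For every covering problem $\mathcal{P}$ and every set $\U$ of the form~(\ref{defunc}), an optimal solution $\hat{\pmb{x}}$ to~(\ref{mip}) satisfies $\Eval(\hat{\pmb{x}})\leq2\cdot opt$.
\end{thm}
\begin{proof}
Let $\Lambda=\max_{\pmb{c}\in\U}\min_{\pmb{y}\in\X}\pmb{c}\pmb{y}$, so $\Lambda\leq opt$. We show that for every $\pmb{x}\in\X$,
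\begin{equation}
\label{sandwich}
\Phi(\pmb{x})\leq\Eval(\pmb{x})\leq\Phi(\pmb{x})+\Lambda.
\end{equation}
If $\pmb{y}\in\Y_{\pmb{x}}$, then $\pmb{z}=\pmb{y}|_{I(\pmb{x})}$ is feasible in~(\ref{phi}) and $f(\pmb{z})\leq f(\pmb{y})$. So the first inequality follows from~(\ref{minimax}).

Now let $\pmb{z}$ be optimal in~(\ref{phi}) and fix $\pmb{c}\in\U$. Since $\ell(\pmb{x})$ is an integer, the $\ell(\pmb{x})$ cheapest elements of $\pmb{x}$ cost at most $\pmb{c}\pmb{z}\leq f(\pmb{z})$. Some feasible solution costs at most $\Lambda$ under $\pmb{c}$. The union of these two sets is feasible and lies in $\X^\alpha_{\pmb{x}}$, which proves the second inequality.

For an optimal solution $\pmb{x}^*$ to \RR{} we get $\Eval(\hat{\pmb{x}})\leq\Phi(\pmb{x}^*)+\Lambda\leq2\cdot opt$.
\end{proof}

By~(\ref{sandwich}), the larger of $\Lambda$ and the value of~(\ref{mip}) is a lower bound within the factor~2 of $opt$. Also, a $\gamma$-approximate solution to~(\ref{mip}) is $(\gamma+1)$-approximate for \RR. Theorem~\ref{thmlb}(ii) shows that black-box formulations with any fixed number of copies of $\X$ cannot beat the factor~2.

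\section{An approximation scheme for the minimum knapsack}
\label{secknap}

In this section $\mathcal{P}$ is the minimum knapsack problem and $r$ is a constant. The parameter $\alpha$ is part of the input. We prove the following result.

\begin{thm}
\label{thmptas}
For every fixed $r$, in particular under $\U_0$, \RR{} for the minimum knapsack problem has a deterministic PTAS.
\end{thm}

By~(\ref{minimax}), we seek $\pmb{x}$ together with a mixture of its neighbors. The mixture may involve many solutions, and each of them must satisfy the weight and neighborhood constraints exactly. We will replace it with a constant number of fractional vectors. The membership of each vector in $\Y_{\pmb{x}}$ will be certified by a constant number of sums with polynomially many possible values.

Number the items so that $w_1\geq\dots\geq w_n$, and put $w_{n+1}=0$. Let $w_{\max}(T)$ be the largest weight in $T$, with $w_{\max}(\emptyset)=0$. Fix $\epsilon\leq1/50$ with $1/\epsilon$ a positive integer, and define
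$$\eta=\epsilon^4,\qquad s=\epsilon^{-5},\qquad K=2^{4s^2},\qquad L=Kn^2/\epsilon^2,\qquad\Grid=\{0,1/L,2/L,\dots,1\}.$$
Thus $\eta$, $s$ and $K$ are constants, and the grid $\Grid$ has polynomial size.

\subsection{Multipliers and patterns}

We first enumerate the dual multipliers, in the manner of~\cite{BS03,P18}.

\begin{lem}
\label{lempi}
One can list in polynomial time a set $\Pi\subseteq\Rset^r_+$ such that $f(\pmb{y})=\min_{\pmb{\pi}\in\Pi}f_{\pmb{\pi}}(\pmb{y})$ whenever all coordinates of $\pmb{y}$ are multiples of $1/L^2$ in $[0,K]$.
\end{lem}
\begin{proof}
For a fixed $\pmb{y}$, the equations $\pmb{\pi}\pmb{A}_i=y_i$ divide $\Rset^r_+$ into pointed polyhedra. On each of them $f_{\pmb{\pi}}(\pmb{y})$ is affine in $\pmb{\pi}$ and nonnegative, so the minimum is attained at a vertex. A vertex solves $r$ independent equations of the form $\pi_h=0$ or $\pmb{\pi}\pmb{A}_i=y_i$. Over all admissible $\pmb{y}$ there are at most $r+n(KL^2+1)$ such equations, and we try all $r$-tuples of them.
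\end{proof}

A \emph{pattern} consists of disjoint sets $S,H,T\subseteq[n]$ and a list of indices $j_1\leq\dots\leq j_m$ from $[n]$, where $0\leq m\leq s$. For $i\in T$ let $\hat{w}_i$ be $w_i$ rounded down to a multiple of $w_{\max}(T)/(nL)$, with $\hat{w}_i=0$ if $w_{\max}(T)=0$. A vector $\pmb{y}\in\Grid^n$ \emph{fits} the pattern if
\begin{gather}
y(S)=|S|,\qquad y(H\cap[j_h])\geq h\quad\text{for } h\in[m],\label{fit1}\\
w(S)+\sum_{h\in[m]}w_{j_h}+\sum_{i\in T}\hat{w}_iy_i\geq W+(1-1/L)\,w_{\max}(T).\label{fit2}
\end{gather}

\begin{lem}
\label{lemfit}
If $\pmb{x}\in\X$, $\pmb{y}\in\Grid^n$ fits a pattern and $\pmb{x}\pmb{y}\geq\ell(\pmb{x})$, then $\pmb{y}\in\Y_{\pmb{x}}$.
\end{lem}
\begin{proof}
The vector $\pmb{y}$ belongs to the polytope of all $\pmb{v}\in[0,1]^n$ such that $v_i=1$ for $i\in S$, $v(I(\pmb{x}))\geq\ell(\pmb{x})$ and
$$v(H\cap[j])\geq\lfloor y(H\cap[j])\rfloor,\qquad v(T\cap[j])\geq\lfloor y(T\cap[j])\rfloor\qquad\text{for } j\in[n].$$
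The sets $H\cap[j]$ and $T\cap[j]$ form one laminar family, and $\{I(\pmb{x})\}$ is another. The incidence matrix of the union of two laminar families is totally unimodular~\cite[Chapter~41]{S03}. So every vertex $\pmb{v}$ is binary, and it remains to check that $\pmb{w}\pmb{v}\geq W$.

By~(\ref{fit1}), the $h$th item of $I(\pmb{v})\cap H$ has index at most $j_h$. Hence the weight of $\pmb{v}$ on $H$ is at least $\sum_hw_{j_h}$. The difference $y(T\cap[j])-v(T\cap[j])$ is at most $1-1/L$, and it is zero when $T\cap[j]=\emptyset$. Summation by parts gives
$$\sum_{i\in T}w_i(y_i-v_i)=\sum_{j\in[n]}(w_j-w_{j+1})\big(y(T\cap[j])-v(T\cap[j])\big)\leq(1-1/L)\,w_{\max}(T).$$
Since $\hat{w}_i\leq w_i$, inequality~(\ref{fit2}) yields $\pmb{w}\pmb{v}\geq W$.
\end{proof}

Only polynomially many patterns will be needed. Let $V>0$ be an estimate of $opt$, and put $N=\{i:\overline{c}_i\leq nV/\epsilon\}$. For $\pmb{\pi}\in\Pi$ define the set of \emph{cheap} items
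\begin{equation}
\label{cheap}
D=\{i\in N:g^{\pmb{\pi}}_i(\eta)\leq V/s\}.
\end{equation}
Choose $G'\subseteq G\subseteq N\setminus D$ with $|G|\leq2s$, and let $E=N\setminus(D\cup G)$. Choose also an initial segment $H$ of $E$, a set $O\subseteq D$ with $|O|\leq s$, an index $a\in[n+1]$ and a sorted list of at most $s$ indices. Put
\begin{equation}
\label{ST}
S=G'\cup\{i\in D\setminus O:i<a\},\qquad T=\{i\in D:i\geq a\}\cup(E\setminus H).
\end{equation}
Let $\mathcal{F}_V$ be the family of patterns obtained from all these choices. It has at most $|\Pi|(n+1)^{O(s)}$ members and can be listed in polynomial time.

\subsection{The structure of near-optimal solutions}

The next proof uses two classical ideas: guessing a few expensive items~\cite{S75} and, in Step~3, linear grouping~\cite{FL81}.

\begin{lem}
\label{lemstruct}
Let $V\geq opt$, $V>0$, and let $\pmb{x}$ be optimal for \RR. There are at most $K$ vectors $\pmb{z}^t\in\Grid^n$ and coefficients $\theta_t\in\Grid$ with $\sum_t\theta_t\geq1$ such that each $\pmb{z}^t$ fits a pattern from $\mathcal{F}_V$, $\pmb{x}\pmb{z}^t\geq\ell(\pmb{x})$, and
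$$\pmb{C}\pmb{x}+f\Big(\sum_t\theta_t\pmb{z}^t\Big)\leq opt+33\epsilon V.$$
\end{lem}
\begin{proof}
\emph{Step 1: passing to the grid.} By~(\ref{fbounds}) and the choice of $N$ and $L$,
\begin{equation}
\label{gridcost}
f\big((K/L)\pmb{1}_N\big)\leq\epsilon V.
\end{equation}
Let $\pmb{y}^*$ attain the minimum in~(\ref{minimax}), and regard it as the mean of a random neighbor of $\pmb{x}$. By~(\ref{fbounds}), $y^*_i\leq\epsilon/n$ for $i\notin N$. So this neighbor is contained in $N$ with probability at least $1-\epsilon$. Take its mean conditioned on this event, round it up to $\Grid^n$, and call the result $\pmb{\mu}$. Adding items to a neighbor gives a neighbor, so $\Y_{\pmb{x}}$ is closed upwards in $[0,1]^n$ and $\pmb{\mu}\in\Y_{\pmb{x}}$. The vector $\pmb{\mu}$ is supported on $N$ and $\pmb{\mu}\leq(1+2\epsilon)\pmb{y}^*+\pmb{1}_N/L$. Hence
\begin{equation}
\label{mucost}
\pmb{C}\pmb{x}+f(\pmb{\mu})\leq opt+3\epsilon V\leq2V.
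\end{equation}
From now on $Y\subseteq N$ is a random neighbor of $\pmb{x}$ with mean $\pmb{\mu}$.

\medskip
\emph{Step 2: classifying the items.} Choose $\pmb{\pi}\in\Pi$ with $f_{\pmb{\pi}}(\pmb{\mu})=f(\pmb{\mu})$ and define $D$ by~(\ref{cheap}). Let
$$G=\{i\in N\setminus D:\mu_i\geq\eta\},\qquad E=N\setminus(D\cup G).$$
Each item of $G$ contributes more than $V/s$ to $f_{\pmb{\pi}}(\pmb{\mu})\leq2V$, so $|G|\leq2s$. The items of $E$ have $\mu_i<\eta$, and we call them \emph{rare}.

One unit of mass costs little if it is spread over the cheap items. Precisely, if $\pmb{\Delta}\geq\pmb{0}$ is supported on $D$, then
\begin{equation}
\label{spread}
\max_i\Delta_i\leq1/s\ \text{ and }\ \Delta(D)\leq1\quad\Longrightarrow\quad f(\pmb{\Delta})\leq3\epsilon V.
\end{equation}
Indeed, $\Delta_i/\epsilon=(s\Delta_i)\eta$ with $s\Delta_i\in[0,1]$. Convexity and nonnegativity give, for $i\in D$,
$$g^{\pmb{\pi}}_i(\Delta_i/\epsilon)\leq g^{\pmb{\pi}}_i(0)+s\Delta_i\,g^{\pmb{\pi}}_i(\eta)\leq g^{\pmb{\pi}}_i(0)+\Delta_iV.$$
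Thus $f(\pmb{\Delta}/\epsilon)\leq f_{\pmb{\pi}}(\pmb{0})+V\leq f_{\pmb{\pi}}(\pmb{\mu})+V\leq3V$.

\medskip
\emph{Step 3: the rare items.} Let $H$ be the shortest initial segment of $E$ with $\mu(H)\geq1/\epsilon$, or $H=E$ if there is none. Then $\mu(H)\leq2/\epsilon$. Scan each of the sets $H\cap I(\pmb{x})$ and $H\setminus I(\pmb{x})$ in index order and cut it into \emph{groups}, closing a group as soon as its $\mu$-mass reaches $\epsilon$. This gives two sequences of groups. Every group has mass less than $\epsilon+\eta$, and all but the last in each sequence have mass at least $\epsilon$. So there are at most $2/\epsilon^2+2\leq s$ groups.

Call $Y$ \emph{good} if it avoids the first group of each sequence and $|Y\cap H|\leq1/\epsilon^2$. By the union bound and Markov's inequality,
\begin{equation}
\label{good}
p:=\Pr[Y\text{ is good}]\geq1-2(\epsilon+\eta)-2\epsilon\geq1-6\epsilon.
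\end{equation}
For a good $Y$ form a list of sets $P_1,\dots,P_m$, with repetitions, as follows. For each $i\in Y\cap H$ include the group that immediately precedes the group of $i$ in its sequence. If $H\neq E$, include also $H$ itself. Then $m\leq1/\epsilon^2+1\leq s$. Put
$$j_h=\max P_h,\qquad\pmb{u}=\sum_{h\in[m]}\frac{\pmb{\mu}|_{P_h}}{\mu(P_h)},$$
with the list sorted so that $j_1\leq\dots\leq j_m$. The vector $\pmb{u}$ will replace $Y\cap H$. Its coordinates are at most $m\eta/\epsilon\leq1$. Its $h$th summand has total mass~1 and is supported on $H\cap[j_h]$. Each item of $Y\cap H\cap I(\pmb{x})$ gives a summand supported on $I(\pmb{x})$. Therefore
\begin{equation}
\label{uprop}
u(H\cap[j_h])\geq h\quad\text{for } h\in[m],\qquad\pmb{x}\pmb{u}\geq|Y\cap H\cap I(\pmb{x})|.
\end{equation}
The index $j_h$ arising from an item $i$ is smaller than $i$, and all items of $H$ precede those of $E\setminus H$. So
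\begin{equation}
\label{uweight}
\sum_{h\in[m]}w_{j_h}\geq w(Y\cap H)+w_{\max}(E\setminus H).
\end{equation}
If $Y$ is not good, let the list be empty and $\pmb{u}=\pmb{0}$. A group $P$ can be listed only if it has a successor, and its expected multiplicity is at most the mass of this successor. This is less than $\epsilon+\eta\leq(1+\epsilon)\mu(P)$. The summand for $H$, if present, is at most $\epsilon\pmb{\mu}|_H$. Hence
\begin{equation}
\label{umean}
\Ex[\pmb{u}]\leq(1+2\epsilon)\pmb{\mu}|_H.
\end{equation}

\medskip
\emph{Step 4: the cheap items.} Call the items of $D\setminus Y$ \emph{holes}. For $i\in D$ let $\nu_i$ be the probability that $i$ is among the first $s$ holes, so $\nu(D)\leq s$. Cut $D$, in index order, into \emph{blocks}. If the next unassigned item has $\nu_i>1/s$, it forms a block alone. Otherwise the next block is the longest run of $\nu$-mass at most $1/s$ starting at this item. Two consecutive blocks have total mass greater than $1/s$, so there are at most $2s^2+1$ blocks.

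Draw $\tau\in[s]$ uniformly and independently of $Y$. Visit in order the blocks that contain a hole. Stop at the first one that has more than one item or is the $\tau$th block visited. Let $R$ be the block at which we stop, with $R=\emptyset$ if we never stop. Let $O$ be the union of the other visited blocks. These blocks are single holes, so $|O|<s$. The set $O$ consists of all holes before $R$, or of all holes if $R=\emptyset$. For every block $R_0$,
\begin{equation}
\label{stop}
\Pr[R=R_0]\leq1/s.
\end{equation}
Indeed, if $|R_0|=1$, then for each $Y$ at most one value of $\tau$ makes us stop at $R_0$. If $|R_0|>1$ and we stop there, then $R_0$ contains one of the first $s$ holes. This has probability at most $\nu(R_0)\leq1/s$.

\medskip
\emph{Step 5: averaging within types.} The \emph{type} of an outcome $(Y,\tau)$ with good $Y$ consists of $G'=Y\cap G$, the multiset $\{P_1,\dots,P_m\}$, and the sets $R$ and $O$. The number of types is at most
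$$2^{2s}\cdot(s+1)^s\cdot(2s^2+2)\cdot2^{2s^2+1}\leq K.$$
Let $p_t$ be the probability of type $t$, so that $\sum_tp_t=p$. Fix a type with $p_t>0$. It determines $\pmb{u}$ and $j_1,\dots,j_m$. Define
$$\tilde{\pmb{y}}^t=\Ex[\pmb{1}_{Y\setminus H}\mid t]+\pmb{u}\in[0,1]^n.$$
If $R\neq\emptyset$, every outcome of type $t$ has a hole in $R$, so $\sum_{i\in R}(1-\tilde{y}^t_i)\geq1$. Raise the coordinates in $R$ to~1, one after another in index order, and halt when exactly one unit has been added. Let $\pmb{\Delta}^t$ be the increment and let $a$ be the last coordinate raised, possibly only in part. If $R=\emptyset$, put $\pmb{\Delta}^t=\pmb{0}$ and $a=n+1$. In both cases
\begin{equation}
\label{dweight}
\pmb{w}\pmb{\Delta}^t\geq w_{\max}(\{i\in D:i\geq a\}).
\end{equation}
Let $\pmb{y}^t=\tilde{\pmb{y}}^t+\pmb{\Delta}^t$, and define $S$ and $T$ by~(\ref{ST}). Together with $H$ and $j_1,\dots,j_m$, they form a pattern from $\mathcal{F}_V$.

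On $G$ the vector $\pmb{y}^t$ equals $\pmb{1}_{G'}$. On $\{i\in D:i<a\}$ it equals~0 on $O$ and~1 elsewhere. Outside $N$ it is zero. So $\pmb{y}^t$ agrees with $\pmb{1}_S$ outside $H\cup T$. By~(\ref{uprop}), it satisfies~(\ref{fit1}) and
$$\pmb{x}\pmb{y}^t\geq\Ex\big[\,|Y\cap I(\pmb{x})|\ \big|\ t\,\big]\geq\ell(\pmb{x}).$$
By~(\ref{uweight}) and~(\ref{dweight}),
\begin{align*}
w(S)+\sum_{i\in T}w_iy^t_i+\sum_{h\in[m]}w_{j_h}
&=\Ex[w(Y\setminus H)\mid t]+\pmb{w}\pmb{\Delta}^t+\sum_{h\in[m]}w_{j_h}\\
&\geq\Ex[w(Y)\mid t]+w_{\max}(T)\geq W+w_{\max}(T).
\end{align*}
Replacing $w_i$ with $\hat{w}_i$ on $T$ loses at most $w_{\max}(T)/L$, so~(\ref{fit2}) holds as well. Let $\pmb{z}^t$ be $\pmb{y}^t$ rounded up to $\Grid^n$. All these conditions are preserved. Hence $\pmb{z}^t$ fits the pattern and $\pmb{x}\pmb{z}^t\geq\ell(\pmb{x})$.

\medskip
\emph{Step 6: the cost.} Let $\pmb{\Delta}=\sum_tp_t\pmb{\Delta}^t$. Then $\Delta(D)\leq1$, and $\Delta_i\leq\Pr[i\in R]\leq1/s$ by~(\ref{stop}). From~(\ref{umean}) we get $\sum_tp_t\pmb{y}^t\leq(1+2\epsilon)\pmb{\mu}+\pmb{\Delta}$. So~(\ref{mucost}) and~(\ref{spread}) give
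$$f\Big(\sum_tp_t\pmb{y}^t\Big)\leq f(\pmb{\mu})+7\epsilon V\leq3V.$$
Let $\theta_t$ be $p_t/p$ rounded up to $\Grid$. Then $\sum_t\theta_t\geq1$ and
$$\sum_t\theta_t\pmb{z}^t\leq\frac{1}{p}\sum_tp_t\pmb{y}^t+\frac{K+1}{L}\pmb{1}_N.$$
By~(\ref{good}) and $\epsilon\leq1/50$ we have $1/p\leq1+7\epsilon$. Using~(\ref{gridcost}), we obtain
$$f\Big(\sum_t\theta_t\pmb{z}^t\Big)\leq f(\pmb{\mu})+7\epsilon V+21\epsilon V+2\epsilon V,$$
and the lemma follows from~(\ref{mucost}).
\end{proof}

The random choices serve only to prove that the vectors $\pmb{z}^t$ exist. The algorithm needs to know neither $\pmb{\mu}$ nor the groups and blocks.

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thmptas}]
Fix $V>0$. Enumerate all choices of $\pmb{\pi}\in\Pi$, of $K'\leq K$ patterns from $\mathcal{F}_V$ (with repetitions), and of $\theta_1,\dots,\theta_{K'}\in\Grid$ with $\sum_t\theta_t\geq1$. There are polynomially many choices. For each of them run the following dynamic program.

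A \emph{label} of item $i$ is a tuple $(x_i,z^1_i,\dots,z^{K'}_i)\in\{0,1\}\times\Grid^{K'}$. Its \emph{charge} is $C_ix_i+g^{\pmb{\pi}}_i(\sum_t\theta_tz^t_i)$, rounded up to a multiple of $\epsilon V/n$. The \emph{state} of a labeling of the first $i$ items records the contribution of these items to the following sums:
\begin{itemize}
\item the total charge and $|I(\pmb{x})|$;
\item for each $t$, with $S,H,T,j_h,\hat{\pmb{w}}$ taken from the $t$th pattern, the sums $\pmb{x}\pmb{z}^t$, $z^t(S)$, $z^t(H\cap[j_h])$ for all $h$, and $\sum_{j\in T}\hat{w}_jz^t_j$.
\end{itemize}
We discard states of charge greater than $2V$. The last sum is a multiple of $w_{\max}(T)/(nL^2)$ in $[0,n\,w_{\max}(T)]$, and the other sums of the second kind are multiples of $1/L$ in $[0,n]$. So a state has a constant number of entries, each with polynomially many values. For $i=1,\dots,n$ and each reachable state we keep one labeling that maximizes $\sum_{j\leq i}w_jx_j$. All quantities are additive over the items, so these labelings are computed in polynomial time by trying every label of the next item.

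Accept a final state if its labeling has $\pmb{w}\pmb{x}\geq W$ and, for every $t$, the vector $\pmb{z}^t$ fits the $t$th pattern and $\pmb{x}\pmb{z}^t\geq\ell(\pmb{x})$. Apart from $\pmb{w}\pmb{x}\geq W$, these conditions depend only on the state. Define the \emph{bound} of an accepted state as its charge plus $\pmb{\pi}\pmb{b}$. By Lemma~\ref{lemfit}, the vector $\sum_t\theta_t\pmb{z}^t/\sum_t\theta_t$ belongs to $\Y_{\pmb{x}}$. As $\sum_t\theta_t\geq1$, formulas~(\ref{minimax}) and~(\ref{dual}) give
$$\Eval(\pmb{x})\leq\pmb{C}\pmb{x}+f_{\pmb{\pi}}\Big(\sum_t\theta_t\pmb{z}^t\Big),$$
so $\Eval(\pmb{x})$ is at most the bound.

Suppose that $V\geq opt$. Take the patterns, coefficients and labeling from Lemma~\ref{lemstruct}, and the multiplier that Lemma~\ref{lempi} provides for $\sum_t\theta_t\pmb{z}^t$. The charge of this labeling plus $\pmb{\pi}\pmb{b}$ is at most $opt+34\epsilon V\leq2V$. Its final state is therefore reached. The labeling stored there has at least the same weight, so the state is accepted, with bound at most $opt+34\epsilon V$.

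It remains to choose $V$. The numbers $\overline{c}_i$ are computed by linear programming. Let $\xi$ be the smallest positive number among all $C_i$ and $\overline{c}_i$. If there is none, every feasible solution is optimal. By~(\ref{fbounds}) and~(\ref{minimax}),
$$\tfrac1n\big(\pmb{C}\pmb{x}+\Inc(\pmb{x},\overline{\pmb{c}})\big)\leq\Eval(\pmb{x})\leq\pmb{C}\pmb{x}+\Inc(\pmb{x},\overline{\pmb{c}}).$$
So each value $\Eval(\pmb{x})$ is zero or lies between $\xi/n$ and $\sum_i(C_i+\overline{c}_i)$. Run the procedure for $V=2^j\xi/n$, $j=0,1,\dots$, up to the first value that exceeds this sum. This is a polynomial number of runs. Return the solution $\pmb{x}$ with the smallest bound over all of them.

If $opt>0$, some $V$ lies in $[opt,2\cdot opt]$, and $\Eval(\pmb{x})\leq(1+68\epsilon)\,opt$. If $opt=0$, the run with $V=\xi/n$ gives $\Eval(\pmb{x})\leq34\epsilon\xi/n<\xi/n$, so $\Eval(\pmb{x})=0$.
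\end{proof}

\section{Conclusions}

We have determined how well the robust recoverable problem can be approximated in three settings. With a black-box solver, the best ratio is $\rho(q,\lambda)$ for arbitrary 0-1 problems and~2 for covering problems, and one call suffices in both cases. For the minimum knapsack with a fixed number of constraints on the deviations there is a PTAS, but no FPTAS unless P$=$NP. The degree of the polynomial in the PTAS is exponential in $\epsilon^{-10}$, so the scheme is of theoretical interest only, and formulation~(\ref{mip}) is the natural choice for computations. We do not know whether the degree can be made independent of $\epsilon$. The assignment problem, the other test problem of~\cite{HKZ}, is not a covering problem, and of our algorithms only that of Theorem~\ref{thmgen} applies to it.

\begin{thebibliography}{99}

\bibitem{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

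\bibitem{BG} M.~Bold and M.~Goerigk. Recoverable robust single machine scheduling with polyhedral uncertainty. arXiv:2011.06284.

\bibitem{BKK11} C.~B\"using, A.~M.~C.~A. Koster, and M.~Kutschka. Recoverable robust knapsacks: the discrete scenario case. \emph{Optimization Letters}, 5:379--392, 2011.

\bibitem{CGKZ18} A.~Chassein, M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. On recoverable and two-stage robust selection problems with budgeted uncertainty. \emph{European Journal of Operational Research}, 265:423--436, 2018.

\bibitem{FL81} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \emph{Combinatorica}, 1:349--355, 1981.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GH19} M.~Goerigk and M.~Hughes. Representative scenario construction and preprocessing for robust combinatorial optimization problems. \emph{Optimization Letters}, 13:1417--1431, 2019.

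\bibitem{GKZ} M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. Robust two-stage combinatorial optimization problems under convex uncertainty. arXiv:1905.02469.

\bibitem{GK} M.~Goerigk and M.~Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499.

\bibitem{GLW} M.~Goerigk, S.~Lendl, and L.~Wulf. On the recoverable traveling salesman problem. arXiv:2111.09691.

\bibitem{HKZ} M.~Hradovich, A.~Kasperski, and P.~Zieli\'nski. Robust recoverable 0-1 optimization problems under polyhedral uncertainty. arXiv:1811.06719.

\bibitem{JKZ24} M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski. Recoverable robust shortest path problem under interval budgeted uncertainty representations. arXiv:2401.05715.

\bibitem{JKZ26} M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski. Recoverable robust representatives selection problem under interval continuous budgeted uncertainty. arXiv:2608.15836.

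\bibitem{KK} N.~K\"ammerling and J.~Kurtz. Oracle-based algorithms for binary two-stage robust optimization. arXiv:1905.05257.

\bibitem{KKZ13} A.~Kasperski, A.~Kurpisz, and P.~Zieli\'nski. Approximating the min-max (regret) selecting items problem. \emph{Information Processing Letters}, 113:23--29, 2013.

\bibitem{KS} Y.~Kawase and H.~Sumita. Randomized strategies for robust combinatorial optimization. arXiv:1805.07809.

\bibitem{LLMS09} C.~Liebchen, M.~L\"ubbecke, R.~M\"ohring, and S.~Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In \emph{Robust and Online Large-Scale Optimization}, LNCS 5868, pages 1--27. Springer, 2009.

\bibitem{P18} M.~Poss. Robust combinatorial optimization with knapsack uncertainty. \emph{Discrete Optimization}, 27:88--102, 2018.

\bibitem{S75} S.~Sahni. Approximate algorithms for the 0/1 knapsack problem. \emph{Journal of the ACM}, 22:115--124, 1975.

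\bibitem{S03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
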